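# The Price of One Bandit per State in Infinite-horizon Average-reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to learn a Markov Decision Process (MDP) is to place a bandit learner at every state and feed it Monte Carlo returns. With this design, Wei et al. (2020) obtain regret $\tilde O(\sqrt{\tau^3\rho AT})$ in ergodic MDPs with mixing time $\tau$, distribution mismatch coefficient $\rho$ and $A$ actions. We determine how far the design can be pushed. Call an algorithm *local* if the learner at each state sees only its own visits, the stream of all rewards, and shared randomness. We prove that the minimax regret of local algorithms is $\tilde\Theta(\tau\sqrt{\rho AT})$ when $\log\rho\lesssim\tau\le\rho$ and $T$ is polynomially large. The lower bound is information-theoretic. It shows that the mismatch coefficient and an extra factor $\sqrt\tau$ are unavoidable, although unrestricted algorithms pay neither. The upper bound comes from a new algorithm with random episode lengths. It holds for every $T$ and has no dependence on the hitting time.

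## 1 Introduction

In reinforcement learning (RL), the merit of an action depends on what is done at later states. Algorithms handle this in two ways. Model-based and temporal-difference methods pass estimates from one state to another. Monte Carlo methods let every state judge its actions by the rewards that follow them, so the problem splits into one bandit problem per state.

Wei et al. (2020) give one algorithm of each kind for infinite-horizon average-reward MDPs. Their Optimistic Q-learning passes values between states and has regret $\tilde O(T^{2/3})$. Their MDP-OOMD runs a separate adversarial bandit algorithm at each state and has regret $\tilde O(\sqrt{\tau^3\rho AT})$ in ergodic MDPs, plus terms that involve the hitting time $t_{\rm hit}$. Here $\tau$ bounds the mixing time, and $\rho$ measures how rarely a policy can visit the states that the optimal policy uses. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.

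Model-based algorithms achieve $\tilde O(\sqrt{\tau SAT})$ with $S$ states, and $\rho$ can be exponentially larger than $S$. However, it has not been known how much of this gap is forced by having one learner per state. A better bandit algorithm or estimator might close it. The learners might also coordinate through a common clock, or signal to one another through the rewards.

In this paper, we answer the question for all *local* algorithms (Definition 3.1), a class that permits each of these devices. Table 1 summarizes the results.

Our first contribution is a pair of lower bounds (Section 4). Every local algorithm pays $\sqrt\rho$, even in MDPs with only $O(\log\rho)$ states. With about $\tau$ states, it pays a further factor $\sqrt\tau$. The second bound is the harder one, because the learners' pooled observations would suffice to avoid this factor. We have to show that no protocol lets them pool enough.

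Our second contribution is a local algorithm with regret $\tilde O(\tau\sqrt{(\rho+\tau)AT})$ (Section 5). So for $\rho\ge\tau$, the bound of MDP-OOMD can be improved by a factor $\sqrt\tau$ within its design, and by no more.

**Table 1.** Regret in ergodic average-reward MDPs. Both lower bounds assume $S,\tau\gtrsim\log\rho$.

| Class | Result | Regret | Comment |
|---|---|---|---|
| Unrestricted | Zhang & Ji (2019); Boone & Zhang (2024) | $\tilde O(\sqrt{\tau SAT})$ | model-based, large $T$ |
| Unrestricted | Optimistic Q-learning (Wei et al., 2020) | $\tilde O(\tau(SA)^{1/3}T^{2/3})$ | model-free |
| Local | MDP-OOMD (Wei et al., 2020) | $\tilde O(\sqrt{\tau^3\rho AT})$ | plus terms in $t_{\rm hit}$ |
| Local | Local-OMD (**Theorem 7**) | $\tilde O(\tau\sqrt{(\rho+\tau)AT})$ | every $T$ |
| Local | lower bound (**Theorem 1**) | $\tilde\Omega(\min\{T,\sqrt{\tau\rho AT}\})$ | $T\gtrsim\tau$ |
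| Local | lower bound (**Theorem 2**) | $\tilde\Omega(\sqrt{\min\{S,\tau,\rho\}\,\tau\rho AT})$ | $T\ge(\tau\rho A)^3$ |

## 2 Related Work

Even-Dar et al. (2009) and Neu et al. (2013) run one online learner per state, with feedback computed from a known transition kernel. Wei et al. (2020) use Monte Carlo feedback instead. Kash et al. (2024) explicitly consider learners that share nothing but rewards, and prove upper bounds for discounted MDPs. We know of no minimax characterization for such learners. Later actor-critic methods for the average-reward setting (Patel et al., 2024; Ganesh & Aggarwal, 2025) use temporal-difference critics and are not local.

The mismatch coefficient comes from Kakade & Langford (2002) and Agarwal et al. (2021), who also give chain examples on which policy gradients are exponentially small. Arda & Eryilmaz (2026) show that such a coefficient governs the worst-case convergence rate of exact policy mirror descent. These results concern particular update rules. Our hard instances use the same combination-lock idea, but our bounds hold for every update rule with local information. Other restrictions on information are studied by Lancewicki & Mansour (2025), whose learner sees the trajectory and its total loss, and by Zhuo et al. (2026), whose learner sees only the total reward. Cheikhi & Russo (2023) compare Monte Carlo and temporal-difference methods for policy evaluation.

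We borrow several tools.

- Lemma 6 adapts the chain-rule argument for testing independence under communication constraints (Ahlswede & Csiszár, 1986; see also Hadar et al., 2019).
- Random truncation is a standard way to remove bias (Rhee & Glynn, 2015). Dorfman & Levy (2022) and Patel et al. (2024) use it with Markovian data.
- Our variance bound regroups returns by reward, as in Baxter & Bartlett (2001).
- We use the log-barrier following Wei & Luo (2018) and Wei et al. (2020). Putta & Agrawal (2022) analyze it with unbounded losses.

## 3 Preliminaries

An MDP has finite state and action spaces, a known reward function $r(s,a)\in[0,1]$, and an unknown kernel $p(s'|s,a)$. It is *ergodic* if every stationary randomized policy $\pi$ induces an irreducible aperiodic chain $P^\pi$. Let $\mu^\pi$ be its stationary distribution, $r^\pi$ its reward vector, and $J^\pi=(\mu^\pi)^\top r^\pi$. Define
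$$v^\pi=\sum_{t\ge0}\big((P^\pi)^tr^\pi-J^\pi\mathbf 1\big),\qquad q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}p(s'|s,a)v^\pi(s').$$
Then $v^\pi(s)=\sum_a\pi(a|s)q^\pi(s,a)$ and $(\mu^\pi)^\top v^\pi=0$. A star refers to an optimal policy. With $r_t=r(s_t,a_t)$, the regret is $R_T=\sum_{t\le T}(J^*-r_t)$.

As in Wei et al. (2020), the mixing time is
$$\max_\pi\min\{t\ge1:\ \|(P^\pi)^t(s,\cdot)-\mu^\pi\|_1\le1/4\text{ for all }s\}.$$
The mismatch coefficient is $\max_\pi\sum_s\mu^*(s)/\mu^\pi(s)$, and $t_{\rm hit}=\max_{\pi,s}1/\mu^\pi(s)$.

Let $\mathcal M(S,A,\tau,\rho)$ be the class of ergodic MDPs with at most $S$ states, $A\ge2$ actions, mixing time at most $\tau\in\mathbb N$, and mismatch coefficient at most $\rho$, where $\rho\ge1$. We use four standard facts about this class. The first three are Corollary 13.1, Lemma 14 and Lemma 15 of Wei et al. (2020), and they hold for any reward function with values in $[0,1]$.

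- **(F1)** $\|(P^\pi)^t(s,\cdot)-\mu^\pi\|_1\le2\cdot2^{-t/\tau}$ for $t\ge2\tau$.
- **(F2)** $|v^\pi(s)|\le5\tau$ and $|q^\pi(s,a)|\le6\tau$.
- **(F3)** $J^{\pi'}-J^\pi=\sum_s\mu^{\pi'}(s)\langle\pi'(\cdot|s)-\pi(\cdot|s),q^\pi(s,\cdot)\rangle$.
- **(F4)** For any algorithm and $0\le t\le t'$, we have $\mathbb E R_t\le\mathbb E R_{t'}+10\tau$.

Fact (F4) follows from (F2), because the Bellman optimality equation makes $R_t-v^*(s_{t+1})$ a submartingale.

**Definition 3.1.** An algorithm is *local* if its actions have the form
$$a_t=\phi_t\big(s_t,\ \omega,\ (r_u)_{u<t},\ (\mathbf 1[s_u=s_t])_{u<t}\big).$$
Here $\omega$ is a random seed independent of the environment. The functions $\phi_t$ may depend on everything known in advance, including $r,T,\tau,\rho$.

Thus the learner at $s$ knows the time, all rewards, and when $s$ was visited. It can recompute its own past actions. Its memory and computation are unlimited. MDP-OOMD is local, as are the reduction of Kash et al. (2024), tabular REINFORCE and on-policy Monte Carlo control. Q-learning is not, since it reads the value of the next state.

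Throughout, $L=\lceil\log_2T\rceil$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 4 Lower Bounds for Local Algorithms

In both theorems, $C$ is a large absolute constant and we assume $\min\{S,\tau,\rho\}\ge C\log_2(2\rho)$.

**Theorem 1.** *Let $T\ge C\tau$. For every local algorithm, some MDP in $\mathcal M(S,A,\tau,\rho)$ has*
$$\mathbb E R_T=\Omega\Big(\min\Big\{T,\sqrt{\tau\rho AT/\log\rho}\Big\}\Big).$$

**Theorem 2.** *Let $T\ge(\tau\rho A)^3$. For every local algorithm, some MDP in $\mathcal M(S,A,\tau,\rho)$ has*
$$\mathbb E R_T=\Omega\left(\frac{\sqrt{\min\{S,\tau,\rho\}\,\tau\rho AT}}{\log\rho\,\sqrt{\log T}}\right).$$

Theorem 1 already separates the two algorithms of Wei et al. (2020) exponentially. Take $\tau=S$, $A=2$ and $\rho=2^{cS}$ for a small constant $c$. For every horizon $CS\le T\le2^{cS}$, every local algorithm has worst-case regret $\Omega(T)$. Optimistic Q-learning has regret $\tilde O(S^{4/3}T^{2/3})$ on the same class.

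### 4.1 The Hard MDPs

The parameters are integers $m\ge1$, $d\ge2$ and $H\ge m(d+1)$, a leak probability $\lambda\in(0,1/64]$, and a gap $\epsilon\in(0,1/2]$. There are $m$ locks, and lock $j$ has an unknown code $\theta_j\in[A]^d$. The process starts at a hub state.

1. **Hub.** The process enters each lock with probability $1/(2m)$. Otherwise it enters a bypass, which is a path of $d$ states.
2. **Locks.** Lock $j$ has open states $o_{j,1},\dots,o_{j,d}$ and closed states $z_{j,2},\dots,z_{j,d}$, and is entered at $o_{j,1}$. From layer $i<d$, a coin forces a move to $o_{j,i+1}$ with probability $\lambda$, and to $z_{j,i+1}$ with probability $\lambda$. Otherwise the pair $(o_{j,i},\theta_{j,i})$ leads to $o_{j,i+1}$, and every other state-action pair leads to $z_{j,i+1}$.
3. **Exit.** The $d+1$ steps from the hub through a lock or the bypass form a *round*. A round is a *win* if it ends with a pair $(o_{j,d},\theta_{j,d})$. After a round, the process returns to the hub with probability $1-1/m$. Otherwise it draws a sign $Y\in\{\pm1\}$, which has mean $\epsilon$ after a win and mean $0$ otherwise.
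4. **Delay.** The process enters a loop of $d+1$ states, one loop for each sign. After each full turn, it leaves for the payout state $u_Y$ with probability $1/m$.
5. **Payout.** From $u_Y$ it moves to the hub with probability $1/H$, and otherwise stays.

The reward is $1$ at $u_{+1}$, $0$ at $u_{-1}$, and $1/2$ elsewhere. A *cycle* ends when the process leaves a payout state. Only the last round of a cycle affects its reward, and the delay hides which round that was. Let $K=\lfloor T/(6H)\rfloor$.

**Lemma 3.** *This MDP is ergodic and has at most $7md$ states. Its mismatch coefficient is at most $7md/\lambda$. Its mixing time is at most $C_0H$, for an absolute constant $C_0\ge12$. If $C_0H\le\tau$, then every algorithm satisfies*
$$\mathbb E R_T\ge\frac{\epsilon H}{2}\Big(\frac K4-\mathbb E[\mathrm{Wins}]\Big)-11\tau,$$
*where $\mathrm{Wins}$ counts the cycles among the first $K$ whose last round is a win.*

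The lemmas of this section are proved in Appendix A. Put $C_1=\max\{448,4C_0\}$ and choose
$$d=\lceil\log_2\rho\rceil,\qquad H=\lfloor\tau/C_0\rfloor,\qquad\lambda=\frac{7md}{\rho},\qquad1\le m\le m_*:=\Big\lfloor\frac{\min\{S,\tau,\rho\}}{C_1d}\Big\rfloor.$$
These values meet the requirements above and place the MDP in $\mathcal M(S,A,\tau,\rho)$. They also give $2^{1-d}\le\lambda$.

### 4.2 Proof of Theorem 1

We set up notation for general $m$. We bound the regret averaged over uniformly random codes, for each value of the seed. So the algorithm may be taken to be deterministic. Fix a lock $j$.

**The variables of a cycle.** Let $e_k$, $G_k$ and $\Lambda_k$ be the numbers of rounds, delay turns and payout steps in cycle $k$. They are independent geometric variables with means $m$, $m$ and $H$. Put $n_k=e_k+G_k-1$.

For every $h\ge1$, draw in advance a *ticket* holding the route and the coins of round $h$. Let $\sigma_{k,h}$ be the ticket if its route is lock $j$, and $\bot$ otherwise. Let $\zeta_{k,h}$ be the ticket if its route is another lock, and $\bot$ otherwise. Define
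$$\Xi_k=(n_k,\Lambda_k,\zeta_{k,1},\dots,\zeta_{k,n_k}),\qquad W_{k,h}=\begin{cases}\sigma_{k,h}&h\le e_k,\\ \bot&h>e_k,\end{cases}\qquad V_k=(\Xi_l,W_l,Y_l)_{l\le k}.$$
Given $\Xi_k$, the variable $e_k$ is uniform on $[n_k]$. Also given $\Xi_k$, the $\sigma_{k,h}$ are independent of each other and of $e_k$, and each differs from $\bot$ with probability at most $1/m$.

**What locality gives.** The reward stream of a cycle is determined by $(n_k,\Lambda_k,Y_k)$. By Definition 3.1 and induction on time, everything inside a lock is determined by its code, the past rewards, and the tickets of its own rounds so far. This has two consequences.

- Let $\alpha_{k,h}$ indicate that round $h$ of cycle $k$ takes place and is a win in lock $j$. It is a function of $V_{k-1}$ and $W_{k,1},\dots,W_{k,h}$, and it vanishes if $W_{k,h}=\bot$.
- Let $\gamma_k$ indicate that the last round of cycle $k$ is a win in another lock. It is a function of $(\Xi_l,e_l)_{l\le k}$ and $Y_{<k}$, and it does not depend on $\theta_j$.

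Put $X_k=\alpha_{k,e_k}$, so that $\gamma_kX_k=0$. Let $\nu$ be the law of $K$ independent cycles in which each $Y_k$ is an independent fair sign. Define
$$P^0=\nu\prod_{k\le K}(1+\epsilon Y_k\gamma_k),\qquad P=P^0\prod_{k\le K}(1+\epsilon Y_kX_k).$$
Then $P$ is the true law, and $P^0$ is the law when wins in lock $j$ have no effect. Write $\mathbb E$ and $\mathbb E^0$ for their expectations. Write $\mathbb E_k$ for the expectation under $\nu$ over cycle $k$, with earlier cycles fixed.

The last round uses lock $j$ with probability $1/(2m)$. Hence
$$f_k=2m\,\mathbb E_kX_k,\qquad f=\frac1K\sum_{k\le K}f_k$$
lie in $[0,1]$, and $f_k$ is a function of $V_{k-1}$. Lock $j$ contributes $K\,\mathbb E f/(2m)$ to $\mathbb E[\mathrm{Wins}]$. So Lemma 3 gives
$$\operatorname{avg}_\theta\mathbb E f\le\tfrac14\ \text{ for every }j\quad\Longrightarrow\quad\operatorname{avg}_\theta\mathbb E R_T\ge\frac{\epsilon T}{192}-11\tau.\tag{1}$$

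**Lemma 4.** $\operatorname{avg}_\theta\mathbb E^0f\le3\lambda/A$.

To change measure, we use the following inequality for laws $Q,Q'$ and any $f$ with values in $[0,1]$:
$$\mathbb E_Qf\le2\,\mathbb E_{Q'}f+2\min\{\mathrm{KL}(Q\|Q'),\mathrm{KL}(Q'\|Q)\}.\tag{2}$$
It follows from $Q\le2Q'+2(\sqrt Q-\sqrt{Q'})^2$, since $\sum(\sqrt Q-\sqrt{Q'})^2$ is at most either divergence.

Now take $m=1$ and $\epsilon=\min\{1/2,\sqrt{A/(48\lambda K)}\}$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P^0\|P)\le\frac{\epsilon^2}{1-\epsilon^2}\sum_k\mathbb E^0X_k\le\epsilon^2K\,\mathbb E^0f.$$
By (2) and Lemma 4, $\operatorname{avg}_\theta\mathbb E f\le(2+2\epsilon^2K)\,3\lambda/A\le1/4$. So (1) applies, with $\epsilon T=\Omega(\min\{T,\sqrt{\tau\rho AT/d}\})$. This is $\Omega(\sqrt{\tau T})$, so it absorbs $11\tau$ when $T\ge C\tau$. ∎

### 4.3 Proof of Theorem 2

Take $m=m_*$. The divergence between $P$ and $P^0$ is now too large by a factor of about $m$, because it describes an observer who knows both $W_k$ and $e_k$. Lock $j$ knows $W_k$. The other locks together nearly know $e_k$, and they can send messages by biasing the signs.

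We therefore build an intermediate law $P'$. It keeps only the part of the signal that is a pure correlation between these two parties. We show that the discarded part is small, and that the signs cannot carry enough information to reveal the part that is kept.

Drop the index $k$. For $h\in[n]$, let
$$U^h=\big(\Xi,\ \mathbf 1[e\ge h],\ (W_{h'})_{h'\ne h}\big).$$
Under $\nu$, *the variables $W_h$ and $e$ are independent given $U^h$*. Indeed, $W_h=\bot$ if $e<h$. Otherwise $W_h=\sigma_h$, which given $\Xi$ is independent of $e$ and of the other $\sigma_{h'}$. Define
$$\beta_h=\mathbf 1[e=h],\qquad\bar\alpha_h=\mathbb E_k[\alpha_h\mid U^h],\qquad\bar\beta_h=\mathbb E_k[\beta_h\mid U^h].$$
Note that $X=\sum_h\alpha_h\beta_h$ and $\bar\alpha_h\le1/m$.

Add to each cycle an index $b$, drawn uniformly from $[n]$ independently of everything else. With $n_*=4mL$, put
$$U=(b,U^b),\qquad\psi=W_b,\qquad Z=n\,\mathbf 1[n\le n_*]\,(\alpha_b-\bar\alpha_b)(\beta_b-\bar\beta_b).$$
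For $\epsilon n_*\le1$, define
$$P'=P^0\prod_{k\le K}(1+\epsilon Y_kZ_k).$$
Conditional independence gives
$$\mathbb E_k[Z_k\mid U_k,e_k,Y_k]=0.\tag{3}$$
Hence $P'$ is a probability law, under which cycle $k$ has conditional density $(1+\epsilon Y_k\gamma_k)(1+\epsilon Y_kZ_k)$ with respect to $\nu$. Write $\mathbb E'$ for its expectation.

**Lemma 5.** *For an absolute constant $C_2$, the marginals on $(\Xi_k,e_k,W_k,Y_k)_{k\le K}$ satisfy*
$$\mathrm{KL}(P'\|P)\le\frac{C_2\epsilon^2KL}{m^2}\,\mathbb E'f+\frac1T.$$

**Lemma 6.** *The marginals on $(U_k,\psi_k,Y_k)_{k\le K}$ satisfy* $\mathrm{KL}(P'\|P^0)\le8mL^2K\epsilon^4$.

Each of these two collections of variables determines $f$. Choose $\epsilon^2=c_0m^2A/(\lambda KL)$ for a small absolute constant $c_0$. We have $K\ge T/\tau$, $\lambda\ge m/\rho$ and $m\le\min\{\tau,\rho\}$. Together with $T\ge(\tau\rho A)^3$, these give
$$\epsilon^2n_*^2\le\frac{16c_0L\,\tau m^3\rho A}{T}\le\frac{16c_0L}{T^{1/6}}\le1,\qquad8mL^2K\epsilon^4\le\frac\lambda A\cdot\frac{8c_0^2m^2\rho^3A^3}{K}\le\frac\lambda A.$$
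So $P'$ is well defined. By (2) and Lemmas 4 and 6, $\operatorname{avg}_\theta\mathbb E'f\le8\lambda/A$. By (2) and Lemma 5,
$$\operatorname{avg}_\theta\mathbb E f\le\Big(2+\frac{2C_2c_0A}{\lambda}\Big)\frac{8\lambda}A+\frac2T\le\frac18+16C_2c_0+\frac2T\le\frac14.$$
Now (1) applies, with $\epsilon T=\Omega(\sqrt{m\tau\rho AT/(dL)})$. This absorbs $11\tau$, since $T\ge\tau^3$ and $T$ is large. Substituting $m=\Omega(\min\{S,\tau,\rho\}/d)$ finishes the proof. ∎

## 5 $\tilde O(\tau\sqrt{(\rho+\tau)AT})$ Regret with a Local Algorithm

In this section we assume that $T\ge\tau^2(\rho+\tau)A$ and that $T$ exceeds an absolute constant. Otherwise the claimed bound follows from $R_T\le T$.

Let $N=8\tau L$. By (F1), every policy satisfies
$$\sum_{t\ge N}\max_s\|(P^\pi)^t(s,\cdot)-\mu^\pi\|_1\le4\tau T^{-8}\le T^{-7}.\tag{4}$$
The Bregman divergence of the log-barrier is $D(u,\pi)=\sum_a\big(u_a/\pi_a-1-\ln(u_a/\pi_a)\big)$.

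### 5.1 Policy Optimization with Random Episode Lengths

> **Algorithm 1: Local-OMD**
>
> Set $\eta=L^{-1}\sqrt{A/((\rho+\tau)T)}$, and let $\pi_1$ be uniform. For $k=1,2,\dots$:
>
> 1. From the shared seed, draw an integer $B_k\in[N,T^2]$ with $\Pr[B_k\ge n]=N/n$ for $N\le n\le T^2$.
> 2. Play $\pi_k$ for $B_k+N$ steps.
> 3. At each state $s$, compute $\hat g_k(s,\cdot)$ from the first $B_k$ steps by Algorithm 2, and set
> $$\pi_{k+1}(\cdot|s)=\arg\max_{u\in\Delta_A}\big\{\eta\langle u,\hat g_k(s,\cdot)\rangle-D(u,\pi_k(\cdot|s))\big\}.$$

> **Algorithm 2: EstimateAdvantage** (state $s$, policy $\pi$, budget $B$)
>
> 1. Let $t_0<t_1<\cdots$ be the times of the visits to $s$, counted from the start of the episode. Put $\ell_i=\min\{t_i-t_{i-1},N\}$.
> 2. Let $M$ be the first index with $\ell_1+\dots+\ell_M\ge64NL$. Put $F=t_{2M-1}+N$ and
> $$g(a)=\frac1M\sum_{i=M}^{2M-1}\Big(1-\frac{\mathbf 1[a_{t_i}=a]}{\pi(a|s)}\Big)\sum_{t=t_i}^{t_i+N}(1-r_t).$$
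> 3. If this computation finishes within the budget, that is, if $F\le B$, return $\hat g=(F/N)\,g$. Otherwise return $0$.

The algorithm is local and stores $O(SA+N)$ numbers. It differs from MDP-OOMD in three ways.

- **The reward windows may overlap.** Spacing them apart can waste all but one of $N$ visits.
- **Episodes have mean length $O(NL)$ but are occasionally very long.** A rarely visited state learns only from the long ones, and the weight $F/N$ compensates for this. This removes $t_{\rm hit}$.
- **The estimates can be far larger than $1/\eta$.** The updates are therefore not multiplicatively stable. We use a one-sided bound instead (Lemma 9), which is why $g$ is built from the losses $1-r_t$.

**Theorem 7.** *On every MDP in $\mathcal M(S,A,\tau,\rho)$, Local-OMD satisfies*
$$\mathbb E R_T=O\big(\tau\sqrt{(\rho+\tau)AT}\,\log^4T\big).$$

Combining this with Theorem 2 gives the main result.

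**Corollary 7.1.** *Suppose that $\min\{S,\rho\}\ge\tau\ge C\log_2(2\rho)$ and $T\ge(\tau\rho A)^3$. Then the minimax expected regret of local algorithms over $\mathcal M(S,A,\tau,\rho)$ is $\tilde\Theta(\tau\sqrt{\rho AT})$.*

**Comparisons.** The full bound for MDP-OOMD is
$$\tilde O\big(\sqrt{\tau^3\rho AT}+(\tau^3t_{\rm hit}A)^{3/4}T^{1/4}+\tau^2t_{\rm hit}A\big).$$
Theorem 7 improves its leading term by a factor $\sqrt{\min\{\tau,\rho\}}$ and removes the other two. This removal is needed for Corollary 7.1, because $t_{\rm hit}$ is unbounded on $\mathcal M(S,A,\tau,\rho)$. Both algorithms need bounds on $\tau$ and $\rho$. Ours needs no bound on $t_{\rm hit}$, but it uses shared random episode lengths.

### 5.2 Proof of Theorem 7

Let $K=\lceil T/N\rceil$, and let the algorithm run for $K$ full episodes $\mathcal I_1,\dots,\mathcal I_K$. They cover at least $T$ steps. Apply (F4) conditionally on the episode lengths. Since $B_k$ is independent of $\pi_k$,
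$$\mathbb E R_T\le10\tau+\mathbb E[B_1+N]\sum_{k\le K}\mathbb E[J^*-J^{\pi_k}]+\mathbb E\sum_{k\le K}\sum_{t\in\mathcal I_k}(J^{\pi_k}-r_t).\tag{5}$$
Here $\mathbb E[B_1+N]=O(NL)$, and Lemma 10 below bounds the last term.

For the middle term, fix $s$ and suppress it from the notation. Let $u=(1-1/T)\pi^*+\mathbf 1/(TA)$, so that $D(u,\pi_1)\le A\ln T$. By construction $\langle\pi_k,\hat g_k\rangle=0$. So (F2) and Lemma 8(a) give
$$\mathbb E\langle\pi^*-\pi_k,q^{\pi_k}\rangle\le\mathbb E\langle u-\pi_k,\hat g_k\rangle+O\Big(\frac\tau T+\mathbb E\frac1{T\mu^{\pi_k}(s)}\Big).$$
Lemmas 9 and 8(b) give
$$\sum_{k\le K}\mathbb E\langle u-\pi_k,\hat g_k\rangle\le\frac{A\ln T}\eta+O\Big(\eta NL^3\sum_{k\le K}\mathbb E\frac1{\mu^{\pi_k}(s)}\Big).$$
Multiply by $\mu^*(s)$ and sum over $s$. By (F3) and the definition of $\rho$,
$$\sum_{k\le K}\mathbb E[J^*-J^{\pi_k}]=O\Big(\frac{AL}\eta+\eta\rho TL^3+\frac{\rho+\tau}N\Big).$$
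Substituting in (5) yields
$$\mathbb E R_T=O\Big(\frac{\tau AL^3}\eta+\eta\tau(\rho+\tau)TL^5+(\rho+\tau)L\Big).$$
The choice of $\eta$ completes the proof. ∎

### 5.3 Auxiliary Lemmas

These lemmas are proved in Appendix B. For $\pi\in\Delta_A$ and $x\in\mathbb R^A$, define
$$\Phi_\pi(x)=\Big(\sum_a\pi_a^2x_a^2+\max_a\pi_a(x_a)_+^2\Big)^{1/2}.$$
This function is subadditive and positively homogeneous in $x$.

The first lemma says that an episode of mean length $\tilde O(N)$ gives a useful estimate at every state, however rare.

**Lemma 8.** *Consider an episode played with a policy $\pi$ of full support, from any initial state. For every $s$ and $a$:*

(a) $\mathbb E\,\hat g(s,a)\ge q^\pi(s,a)-v^\pi(s)-O\big(1/(T\mu^\pi(s))\big)$;

(b) $\mathbb E\,\Phi_{\pi(\cdot|s)}(\hat g(s,\cdot))^2=O\big(NL^3/\mu^\pi(s)\big)$;

(c) $\mathbb E\max_{a'}\pi(a'|s)\,|\hat g(s,a')|\le N+1$.

The second lemma needs no bound on the size of the estimate.

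**Lemma 9.** *Let $\pi,u\in\Delta_A$ have full support, and let $x\in\mathbb R^A$. Let $\pi'$ maximize $\eta\langle\cdot,x\rangle-D(\cdot,\pi)$ over $\Delta_A$. Then $\pi'$ has full support, and*
$$\langle u-\pi,x\rangle\le\frac{D(u,\pi)-D(u,\pi')}\eta+\frac\eta2\Phi_\pi(x)^2,\qquad\|\pi'-\pi\|_1\le2\eta\max_a\pi_a|x_a|.$$

The last lemma bounds the cost of switching policies.

**Lemma 10.** $\mathbb E\sum_{k\le K}\sum_{t\in\mathcal I_k}(J^{\pi_k}-r_t)\le O(\tau+\eta\tau^2T)$.

## 6 Conclusions

Learning with one bandit per state has minimax regret $\tilde\Theta(\tau\sqrt{\rho AT})$ in the range of Corollary 7.1, compared with $\tilde O(\sqrt{\tau SAT})$ when states share information. The gap has two sources. A state cannot tell its predecessors that it needs more visits, which replaces $S$ by $\rho$. A state also cannot tell whether its own action caused a delayed reward, which costs $\sqrt\tau$.

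Our bounds do not match everywhere. A gap remains when $\min\{S,\rho\}\ll\tau$. For $T<(\tau\rho A)^3$ we have only the lower bound of Theorem 1. Both lower bounds need $S,\tau\gtrsim\log\rho$. Closing these gaps is open.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 3

There are $1+m(2d-1)+d+2(d+1)+2\le7md$ states. The support of each transition does not depend on the action, the transition graph is strongly connected, and $u_{+1}$ has a self-loop. So the MDP is ergodic.

**Mixing.** From any state, the current cycle ends in expected time at most $2m(d+1)+H\le3H$. Each later cycle reaches $u_{+1}$ with probability at least $1/2$. By Wald's identity, the expected time to hit $u_{+1}$ is at most $9H$. Markov's inequality and the self-loop give
$$(P^\pi)^{18H}(s,u_{+1})\ge\tfrac12(1-1/H)^{18H}\ge\tfrac12\,4^{-18}$$
for all $\pi$ and $s$. This Doeblin condition bounds the mixing time by $C_0H$.

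**Mismatch.** The mean length of a cycle does not depend on the policy. So $\mu^*(s)/\mu^\pi(s)$ is a ratio of expected numbers of visits per cycle. It equals $1$ at the hub and on the bypass, and it is at most $2$ at delay and payout states. A round through a lock visits each state of that lock with probability in $[\lambda,1]$. Hence every ratio is at most $1/\lambda$.

**Regret.** Run the algorithm and the policy that plays the codes with the same tickets and durations. Let $I_k$ and $I_k^*$ indicate a win in the last round of cycle $k$ in the two runs. Whenever the algorithm is at an open state, so is the code policy. Hence $I_k\le I_k^*$.

For the code policy, the probability of being open in layer $i$ of a lock satisfies $x_1=1$ and $x_{i+1}=\lambda+(1-2\lambda)x_i$. So $x_d\ge1/2$ and $\mathbb E I_k^*\ge1/4$.

Let $\Lambda_k'$ be the number of payout steps of cycle $k$ up to time $T$. The algorithm's expected reward is $T/2+\frac\epsilon2\sum_{k\ge1}\mathbb E[I_k\Lambda_k']$, and likewise for the code policy. By (F4) with $t=0$, the code policy earns at most $TJ^*+10\tau$. Thus
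$$\mathbb E R_T\ge\frac\epsilon2\sum_{k\le K}\mathbb E[(I_k^*-I_k)\Lambda_k']-10\tau.$$
Let $T_K$ be the total length of the first $K$ cycles. Its mean is at most $T/2$, and its variance is at most $3KH^2\le HT/2$. So
$$\mathbb E\sum_{k\le K}(\Lambda_k-\Lambda_k')\le\mathbb E(T_K-T)_+\le\frac{\operatorname{Var}T_K}{2T}\le\frac H4.$$
We may therefore replace $\Lambda_k'$ by $\Lambda_k$ at a cost of at most $\tau$. Since $\Lambda_k$ has mean $H$ and is independent of $I_k^*-I_k$, the claim follows. ∎

### A.2 Proof of Lemma 4

The law $P^0$ does not depend on $\theta_j$. Fix the other codes and all tickets, durations and signs. Suppose that the last round of cycle $k$ uses lock $j$, which has probability $1/(2m)$. Now draw $\theta_j$ uniformly.

The visit times and actions at layer $i$ are functions of $\theta_{j,1},\dots,\theta_{j,i-1}$. This follows by induction on $i$. The rewards are fixed, so the visit times at a state determine its actions. These, with the coins and $\theta_{j,i}$, determine the visit times at layer $i+1$.

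Let $x_i$ be the probability that the round in question visits $o_{j,i}$. The probability that it visits $o_{j,i}$ and plays $\theta_{j,i}$ is then $x_i/A$. So $x_{i+1}\le\lambda+x_i/2$, which gives $x_d\le2\lambda+2^{1-d}\le3\lambda$. The round is a win with probability $x_d/A\le3\lambda/A$. Finally, $\mathbb E^0f_k=2m\,\mathbb E^0X_k$. ∎

### A.3 Proof of Lemma 5

Among the added indices, $Z_k$ depends only on $b_k$. Summing them out replaces $Z_k$ in $P'$ by
$$\bar Z_k=\mathbf 1[n\le n_*]\sum_{h\le n}(\alpha_h-\bar\alpha_h)(\beta_h-\bar\beta_h).$$
By the chain rule, $\mathrm{KL}\le\chi^2$, and $\gamma_kX_k=0$,
$$\mathrm{KL}(P'\|P)\le\sum_k\mathbb E'\,\mathbb E_k\Big[\frac{1+\epsilon Y_k\gamma_k}{1+\epsilon Y_kX_k}\,\epsilon^2(X_k-\bar Z_k)^2\Big]\le2\epsilon^2\sum_k\mathbb E'\,\mathbb E_k(X_k-\bar Z_k)^2.\tag{6}$$

We first bound $\bar\beta_h$. It vanishes unless $e\ge h$ and $W_{h'}=\bot$ for all $h'>h$. In that case, for $h\le i\le n$, the conditional probability of $e=i$ is proportional to
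$$\nu(\sigma_{h+1}=\dots=\sigma_i=\bot\mid\Xi)\ge(1-1/m)^{i-h}.$$
The weight of $i=h$ is $1$. Using $(1-1/m)^x\le1/(1+x/m)$, we obtain
$$\bar\beta_h\le\Big(\sum_{i=0}^{n-h}(1-1/m)^i\Big)^{-1}\le\frac1m+\frac1{n-h+1}.\tag{7}$$

The event $n>n_*$ has probability at most $2(1-1/m)^{2mL}\le2/T^2$, and on it $(X-\bar Z)^2\le1$. On its complement, $X-\bar Z=\Sigma_1+\Sigma_2-\Sigma_3$, where
$$\Sigma_1=\sum_h\bar\alpha_h\beta_h,\qquad\Sigma_2=\sum_h\alpha_h\bar\beta_h,\qquad\Sigma_3=\sum_h\bar\alpha_h\bar\beta_h.$$
By conditional independence, the $h$-th term of each sum has the same mean given $U^h$ as $\alpha_h\beta_h$. In particular, $\mathbb E_k\Sigma_i=\mathbb E_kX$ for each $i$. We bound the three second moments.

- We have $\Sigma_1\le1/m$, so $\mathbb E_k\Sigma_1^2\le\mathbb E_kX/m$.
- On $n\le n_*$, (7) gives $\Sigma_3\le(n_*/m+1+\ln n_*)/m=O(L/m)$. So $\mathbb E_k[\mathbf 1[n\le n_*]\Sigma_3^2]=O(L/m)\,\mathbb E_kX$.
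- In $\Sigma_2$, only the largest $h$ with $W_h\ne\bot$ can contribute. So $\Sigma_2^2=\sum_h\alpha_h\bar\beta_h^2$. By (7) and $n-e+1=G$,
$$\mathbb E_k\Sigma_2^2\le\mathbb E_k\sum_h\Big(\frac1m+\frac1{n-h+1}\Big)\alpha_h\beta_h=\mathbb E_k\Big[\Big(\frac1m+\frac1G\Big)X\Big].$$
The variable $X$ is independent of $G$, and $\mathbb E[1/G]\le(2+\ln m)/m$. So this is also $O(L/m)\,\mathbb E_kX$.

Since $\mathbb E_kX=f_k/(2m)$, we have $\mathbb E_k(X-\bar Z)^2\le O(L/m^2)f_k+2/T^2$. Substituting in (6) proves the lemma. ∎

### A.4 Proof of Lemma 6

Here $U,e,Y,\psi$ denote the sequences over all $K$ cycles. We abbreviate $\alpha_k=\alpha_{k,b_k}$, and similarly $\bar\alpha_k$, $\beta_k$ and $\bar\beta_k$. We have
$$P'(U,e,Y,\psi)=P^0(U,e,Y)\prod_k\nu(\psi_k\mid U_k)\,(1+\epsilon Y_kZ_k).$$
By (3), the $k$-th factor sums to one over $\psi_k$. Apart from $\psi_k$, it depends only on $U_{\le k}$, $Y_{\le k}$, $\psi_{<k}$ and $e_k$.

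So we can sample $P'$ by first drawing $(U,e,Y)$ from $P^0$, and then drawing $\psi_1,\dots,\psi_K$ in order. In particular, $\psi_{<k}$ is independent of $e_k$ given $(U,Y,e_{<k})$. Under $P^0$, each $\psi_k$ is simply drawn from $\nu(\cdot\mid U_k)$.

Let $\delta_k=\mathbb E'[\beta_k-\bar\beta_k\mid U,Y,\psi_{<k}]$. Then
$$P'(\psi_k\mid U,Y,\psi_{<k})=\nu(\psi_k\mid U_k)\big(1+\epsilon Y_kn_k\mathbf 1[n_k\le n_*](\alpha_k-\bar\alpha_k)\delta_k\big).$$
Under $\nu(\cdot\mid U_k)$, the variance of $\alpha_k$ is at most $1/m$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P'\|P^0)\le\frac{\epsilon^2n_*^2}m\sum_k\mathbb E'\delta_k^2.\tag{8}$$

Under $P^0$, the pairs $(U_k,e_k)$ are independent across $k$, so $\bar\beta_k=\mathbb E^0[\beta_k\mid U,e_{<k}]$. The conditional independence above, Jensen's inequality and Pinsker's inequality give
$$\mathbb E'\delta_k^2\le\mathbb E^0\big(\mathbb E^0[\beta_k\mid U,Y,e_{<k}]-\bar\beta_k\big)^2\le\tfrac12I(e_k;Y\mid U,e_{<k}),$$
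where mutual information is taken under $P^0$. The sum over $k$ is $\frac12I(e;Y\mid U)$. Comparing the law of $Y$ with fair signs,
$$I(e;Y\mid U)\le\mathbb E^0\ln\frac{P^0(Y\mid U,e)}{2^{-K}}=\sum_k\mathbb E^0\ln(1+\epsilon Y_k\gamma_k)\le\epsilon\sum_k\mathbb E^0[Y_k\gamma_k]\le K\epsilon^2.$$
Substitute this and $n_*=4mL$ in (8). ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 8

Write $\mu=\mu^\pi(s)$, $\pi_a=\pi(a|s)$ and $\Phi=\Phi_{\pi(\cdot|s)}$. Imagine that $\pi$ is played forever. Then $F$ and $g$ are always defined, and they are independent of $B$. Since $F\ge N$,
$$\mathbb E\Big[\frac FN\mathbf 1[F\le B]\ \Big|\ F,g\Big]=\mathbf 1[F\le T^2].\tag{9}$$
Directly from the definition of $g$,
$$g(a)\le N+1,\qquad\pi_a|g(a)|\le N+1,\qquad\sum_a\pi_a|g(a)|\le2(N+1).\tag{10}$$
In particular, $\Phi(g)^2=O(N^2)$. Part (c) follows from (9) and (10).

**A good event.** The $\ell_i$ are i.i.d., with some mean $\bar\ell\in[1,N]$. We claim that if $\mu\ge T^{-3}$, then with probability $1-O(T^{-4})$,
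$$F=O\Big(\frac{NL^2}{\mu\bar\ell}\Big)\qquad\text{and}\qquad\Phi(g)^2=O(NL\bar\ell).\tag{11}$$
Our standing assumptions give $A\le T$ and $2M\le128NL\le T$. We prove the claim in four steps.

*Step 1: the number of visits.* Let $n_0=64NL/\bar\ell$. Apply multiplicative Chernoff bounds to the sums of the first $\lfloor n_0/2\rfloor$, $\lceil2n_0\rceil$ and $2\lceil2n_0\rceil$ variables $\ell_i/N\in[0,1]$. With probability at least $1-3T^{-10}$, these sums are respectively less than $64L$, at least $64L$, and at most $768L$. Then
$$M\ge32NL/\bar\ell,\qquad\sum_{i\le2M}\ell_i\le768NL.\tag{12}$$

*Step 2: the waiting times.* Decompose according to the last visit in a window of $N$ steps. This shows that the stationary chain visits $s$ in the window with probability
$$\sum_{i=1}^N\mu\Pr[t_1-t_0\ge i]=\mu\bar\ell.$$
In particular $\mu\bar\ell\le1$. By (4), from any state the chain visits $s$ within the next $2N$ steps with probability at least $\mu\bar\ell/2$.

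Let $w=2N\lceil12L/(\mu\bar\ell)\rceil$. With probability at least $1-T^{-5}$, each of the first $T$ waits for $s$ is at most $w$. Then $t_0\le w+1$, and $t_i-t_{i-1}\le(w/N)\ell_i$ for $1\le i<2M$. With (12), this gives $F=O(wL)$, which is the first half of (11).

*Step 3: the actions.* Let $\chi_i(a)=1-\mathbf 1[a_{t_i}=a]/\pi_a$. These vectors are i.i.d. Fix an interval $I\subseteq[T]$ of size $n$, and put $\chi_I=\sum_{i\in I}\chi_i$.

The Euclidean norm of $(\pi_a\chi_I(a))_a$ has mean at most $\sqrt n$. Changing one action changes it by at most $\sqrt2$. By McDiarmid's inequality, it exceeds $\sqrt n+\sqrt{7nL}$ with probability at most $T^{-7}$. The binomial lower-tail bound gives $\Pr[\chi_I(a)>y]\le\exp(-\pi_ay^2/(2n))$. So $\pi_a(\chi_I(a))_+^2>14nL$ has probability at most $T^{-7}$.

A union bound over actions and intervals shows that, with probability $1-O(T^{-4})$,
$$\Phi(\chi_I)^2=O(|I|L)\quad\text{for every interval }I\subseteq[T].\tag{13}$$

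*Step 4: regrouping by reward.* The set $I_t=\{i\in[M,2M-1]:t_i\le t\le t_i+N\}$ is an interval, and
$$g=\frac1M\sum_t(1-r_t)\,\chi_{I_t}.$$
We have $\sum_t|I_t|=M(N+1)$. The number of nonempty $I_t$ is at most $N+1+2\sum_{i\le2M}\ell_i=O(NL)$. The weights $1-r_t$ lie in $[0,1]$. So subadditivity, (13) and the Cauchy–Schwarz inequality give
$$\Phi(g)^2\le\frac{O(L)}{M^2}\Big(\sum_t\sqrt{|I_t|}\Big)^2=O\Big(\frac{N^2L^2}M\Big)=O(NL\bar\ell).$$
This proves (11).

**Proof of (b).** By (9),
$$\mathbb E\,\Phi(\hat g)^2=\mathbb E\Big[\frac FN\mathbf 1[F\le T^2]\,\Phi(g)^2\Big].$$
The integrand is always $O(NT^2)$. This suffices when $\mu<T^{-3}$, and it makes the failure of (11) negligible otherwise. On the event (11), the factor $\bar\ell$ cancels and the integrand is $O(NL^3/\mu)$.

**Proof of (a).** By (4), the expected reward over $N+1$ steps starting from $(s,a)$ is within $T^{-7}$ of $q^\pi(s,a)+(N+1)J^\pi$. The index $M$ is known at time $t_M$, before the action is drawn. By the strong Markov property, each of the $M$ summands of $g(a)$ therefore has conditional mean within $2T^{-7}$ of $q^\pi(s,a)-v^\pi(s)$. By (9) and (10),
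$$\mathbb E\,\hat g(a)\ge q^\pi(s,a)-v^\pi(s)-2T^{-7}-(N+1)\Pr[F>T^2].$$
We have $\Pr[F>T^2]=O(NL^2/(\mu T^2))$. This is trivial unless the ratio is below a small constant, and in that case (11) gives $F\le T^2$ with probability $1-O(T^{-4})$. Finally $N^2L^2=O(T)$, because $\tau\le T^{1/3}$. ∎

### B.2 Proof of Lemma 9

The barrier keeps $\pi'$ in the interior. So, for some multiplier $z$,
$$\frac1{\pi_a}-\frac1{\pi'_a}=\eta(x_a-z)\quad\text{for all }a.\tag{14}$$
This yields the three-point identity
$$\eta\langle u-\pi',x\rangle=D(u,\pi)-D(u,\pi')-D(\pi',\pi).$$
It remains to bound $\langle\pi'-\pi,x\rangle-D(\pi',\pi)/\eta$. Apply $y-1-\ln y\ge(y-1)^2/(2\max\{1,y\})$ with $y=\pi'_a/\pi_a$, followed by the AM–GM inequality. A coordinate with $\pi'_a\le\pi_a$ contributes at most $\frac\eta2\pi_a^2x_a^2$. A coordinate with $\pi'_a>\pi_a$ contributes at most $\frac\eta2\pi'_a\pi_a(x_a)_+^2$. Since $\sum_a\pi'_a=1$, the total is at most $\frac\eta2\Phi_\pi(x)^2$.

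For the second claim, (14) reads $\pi'_a-\pi_a=\eta\pi_a\pi'_a(x_a-z)$. These numbers sum to zero, so $|z|\sum_a\pi_a\pi'_a\le\sum_a\pi_a\pi'_a|x_a|$. Hence
$$\|\pi'-\pi\|_1\le2\eta\sum_a\pi'_a\pi_a|x_a|\le2\eta\max_a\pi_a|x_a|.\qquad∎$$

### B.3 Proof of Lemma 10

Write $v_k=v^{\pi_k}$ and $\mu_k=\mu^{\pi_k}$, and let $s^{(k)}$ be the first state of episode $k$. By the Bellman equation for $\pi_k$, the quantity to be bounded equals
$$\sum_{k\le K}\mathbb E\big[v_k(s^{(k+1)})-v_k(s^{(k)})\big].$$
The policy $\pi_{k+1}$ is determined before the last $N$ steps of episode $k$. By (4), given the history up to that point, the law of $s^{(k+1)}$ is within $T^{-7}$ of $\mu_k$. Using $\mu_k^\top v_k=0$ and (F2), the sum is at most
$$O(\tau)+\sum_{k<K}\mathbb E\big[(\mu_{k+1}-\mu_k)^\top v_{k+1}\big].$$
Apply (F3) and (F2) to the reward function $(v_{k+1}+5\tau)/(10\tau)\in[0,1]$. This gives
$$(\mu_{k+1}-\mu_k)^\top v_{k+1}\le60\tau^2\sum_s\mu_k(s)\,\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1.$$
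The weights $\mu_k(s)$ are fixed at the start of episode $k$. By Lemmas 9 and 8(c), the right side has expectation $O(\eta\tau^2N)$. Summing over the $K=O(T/N)$ episodes completes the proof. ∎
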